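\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\UU}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\LL}{\mathscr L}
\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}
\title[Successive Best Nonnegative Rank-One Approximations]{The Worst Case of Successive Best Nonnegative Rank-One Approximations of Tensors}
\author{Claude}
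\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much of a tensor is explained by repeatedly subtracting a best nonnegative rank-one approximation. The gain of an approximation is the amount by which it reduces the squared Hilbert--Schmidt error. For every partially symmetric tensor, $r$ steps achieve at least a fraction $1/(2\log_2r+4)$ of the gain of a best nonnegative rank-$r$ approximation. Our main result is that the order $1/\log r$ is sharp for every tensor order $d\geq2$ and every symmetry pattern, even if the tensor has an exact nonnegative factorization, the steps are damped, and their number is unlimited. In particular, the worst limiting relative error on nonnegative $n\times n$ matrices is $1-\Theta(1/\log n)$. The proof combines a Dirichlet inequality for the residuals with the correlation inequality behind the Gap-Hamming lower bound. A nearly equal loss occurs for every rule that selects KKT points in place of global solutions. In contrast, halving the final output always achieves one sixth of the optimal gain.
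\end{abstract}
\keywords{Tensor, nonnegative rank-one approximation, deflation, greedy algorithm, completely positive tensor, logarithmic Sobolev inequality}
\subjclass[2020]{15A69; 15A23; 41A65; 90C26}
\maketitle

\section{Introduction}\label{sec:intro}
A nonnegative factorization describes a data array as a sum of a few nonnegative rank-one parts \cite{LS,SH,LC}. An old way of looking for one is to find the parts one at a time: compute the nonnegative rank-one tensor closest to the data, subtract it, and continue with the residual. Hu, Sun and Toh \cite{HST} call this procedure \textit{successive best nonnegative rank-one approximations}. It is one of their motivations for studying a single step, which they solve by doubly nonnegative (DNN) relaxations. Their method accepts partially symmetric tensors with entries of both signs, as the residuals require, and in their experiments it often finds a global solution.

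This article asks what such a solver buys. \textit{If every rank-one problem is solved exactly, how good is the resulting factorization?}

Without sign constraints, the procedure gives the truncated singular value decomposition of a matrix, and for tensors its residuals tend to zero by the theorem of Jones \cite{Jo} on the pure greedy algorithm. With sign constraints, the results that we know of are qualitative. Qi, Comon and Lim \cite{QCL} showed that deflation does not produce the best nonnegative rank-$r$ approximations of positive tensors. Greedy methods over a cone can stall at a nonoptimal point \cite{LTRJ}, and Borodin \cite{Bo} constructed a dictionary with dense conic hull for which the pure greedy algorithm diverges. Accordingly, the literature has turned to modified procedures. These include convergent greedy algorithms with nonnegative coefficients \cite{Li,LTRJ,Va} and, for matrices, other downdating rules \cite{BGV,GG}. We are not aware of an earlier bound, in either direction, on the order of the loss of the unmodified procedure.

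We will determine this order. Let $\B_k$ be the sum of the first $k$ terms computed for a tensor $\A$, let $G(\B):=\|\A\|^2-\|\A-\B\|^2$ be the \textit{gain} of an approximation $\B$, and let $\opt_r(\A)$ be the best gain attainable with $r$ nonnegative rank-one terms. A short argument (Theorem~\ref{thm:lower}) gives
\[
G(\B_r)\geq\frac{\opt_r(\A)}{2\log_2r+4}.
\]
The main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}) is that the logarithm cannot be removed. For each order $d\geq2$ and each $r\geq2$, there is a nonzero completely positive tensor with $\opt_r(\A)=\|\A\|^2$ for which
\[
\sup_kG(\B_k)\leq\frac{C_d}{\log r}\,\|\A\|^2.
\]
Thus, already for nonnegative matrices, infinitely many globally optimal steps can leave essentially the same error as the zero approximation. Shortening the steps does not help. Shortening the sum afterwards does: $G(\frac12\B_r)\geq\frac16\opt_r(\A)$ for every tensor (Proposition~\ref{prop:half}).

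The difficulty in the main result is that the dictionary is prescribed and its maximizers are not available in closed form, so we cannot follow the iterates. Instead, we show that every step lowers a Dirichlet form of the residual by at least its gain times the roughness of the subtracted term. We then construct a smooth tensor whose approximation requires very rough nonnegative rank-one terms. Two published results are used in this construction: Gross's logarithmic Sobolev inequality \cite{Gr}, and the correlation inequality by which Chakrabarti and Regev \cite{CR} settled the communication complexity of the Gap-Hamming problem.

Section~\ref{sec:pre} fixes the notation and describes the procedure. Section~\ref{sec:succ} contains the results valid for all tensors, namely the approximation bound (Section~\ref{sec:bound}), the effect of halving (Section~\ref{sec:half}) and the Dirichlet inequality (Section~\ref{sec:dir}). The worst case tensors are constructed and analyzed in Section~\ref{sec:hard}. We conclude in Section~\ref{sec:con}.

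\section{Preliminaries}\label{sec:pre}
We use the setting of \cite{HST}. Given a tuple $\alpha=(\alpha_1,\dots,\alpha_p)$ of positive integers, called the \textit{symmetry pattern}, consider the space
\[
\Sym(\otimes^{\alpha_1}\mathbb R^{n_1})\otimes\dots\otimes\Sym(\otimes^{\alpha_p}\mathbb R^{n_p})
\]
of partially symmetric tensors of order $d:=\alpha_1+\dots+\alpha_p$, with the Hilbert--Schmidt inner product and norm. General matrices correspond to $\alpha=(1,1)$ and symmetric tensors to $\alpha=(d)$. Inequalities between vectors or tensors are entrywise, $a_+:=\max\{a,0\}$, and $\log$ is the natural logarithm.

\subsection{Nonnegative tensor approximation}
An \textit{atom} is a tensor
\[
\mathbf x^{\otimes\alpha}:=(\mathbf x^{(1)})^{\otimes\alpha_1}\otimes\dots\otimes(\mathbf x^{(p)})^{\otimes\alpha_p}\quad\text{with }\mathbf x^{(i)}\geq\mathbf 0,\ \|\mathbf x^{(i)}\|=1.
\]
Atoms have norm one, and any two of them have a nonnegative inner product. For a tensor $\R$, let
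\begin{equation}\label{eq:rank-one}
\lambda(\R):=\big(\max\{\langle\R,\UU\rangle:\UU\text{ is an atom}\}\big)_+.
\end{equation}
The best nonnegative rank-one approximations of $\R$ are the tensors $\lambda(\R)\,\UU$ with $\UU$ a maximizer in \eqref{eq:rank-one}. An atom $\UU=\mathbf x^{\otimes\alpha}$ is a \textit{KKT point} for $\R$ if, for $i=1,\dots,p$,
\begin{equation}\label{eq:kkt}
\nabla_{\mathbf x^{(i)}}\langle\R,\mathbf x^{\otimes\alpha}\rangle=\alpha_i\langle\R,\UU\rangle\,\mathbf x^{(i)}-\mathbf s^{(i)},\qquad\mathbf s^{(i)}\geq\mathbf 0,\quad\langle\mathbf s^{(i)},\mathbf x^{(i)}\rangle=0.
\end{equation}
Every local maximizer is a KKT point, because the gradients of the active constraints are linearly independent. The value of the multiplier in \eqref{eq:kkt} comes from Euler's identity.

For a given tensor $\A$, the gain of $\B$ is
\[
G(\B):=\|\A\|^2-\|\A-\B\|^2=2\langle\A,\B\rangle-\|\B\|^2,
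\]
and $\opt_r(\A)$ is the supremum of $G$ over the nonnegative combinations of at most $r$ atoms.

A tensor in $\Sym(\otimes^d\mathbb R^n)$ is \textit{completely positive} if it is a sum of tensors $\mathbf x^{\otimes d}$ with $\mathbf x\geq\mathbf 0$. These tensors form a closed convex cone, and $n^d$ summands suffice by Carath\'eodory's theorem. A completely positive $\A$ can be regarded as having any symmetry pattern of order $d$, and for each pattern
\begin{equation}\label{eq:cara}
\opt_r(\A)=\|\A\|^2\quad\text{for all }r\geq n^d.
\end{equation}

\subsection{The successive procedure}
A \textit{run} on $\A$ is a sequence of atoms $\UU_k$ and step lengths $t_k$ such that
\[
\R_1=\A,\qquad\R_{k+1}=\R_k-t_k\UU_k,\qquad0\leq t_k\leq(\mu_k)_+,\quad\text{where }\mu_k:=\langle\R_k,\UU_k\rangle.
\]
We write $\B_k:=\sum_{l\leq k}t_l\UU_l$ and $\lambda_k:=\lambda(\R_k)$. A run is \textit{greedy} if each $\UU_k$ is a maximizer in \eqref{eq:rank-one} for $\R_k$, and \textit{stationary} if each $\UU_k$ is a KKT point for $\R_k$. It is \textit{undamped} if $t_k=(\mu_k)_+$ for all $k$. Successive best nonnegative rank-one approximations are the undamped greedy runs.

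The gain of step $k$ is $e_k:=\|\R_k\|^2-\|\R_{k+1}\|^2=t_k(2\mu_k-t_k)$. Hence every run satisfies
\begin{equation}\label{eq:basic}
0\leq t_k\mu_k\leq e_k\leq2t_k\mu_k,\qquad G(\B_k)=\sum_{l\leq k}e_l\leq\|\A\|^2,\qquad\|\B_k\|\leq2\|\A\|.
\end{equation}
Since the atoms are nonnegative, we also have
\begin{equation}\label{eq:monotone}
\A=\R_1\geq\R_2\geq\cdots\qquad\text{and}\qquad\lambda_1\geq\lambda_2\geq\cdots.
\end{equation}

\begin{example}
Let $\A=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. An undamped greedy run first subtracts $\frac32$ from each entry. The next two steps clear the diagonal, and the remaining residual $-\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is never reduced. As $\A$ has nonnegative rank two, the ratio of the error to the optimal error is infinite. This is why we compare gains, whose ratio here is $0.95$ in the limit.
\end{example}

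\section{Successive Approximations}\label{sec:succ}
\subsection{Worst case approximation bound}\label{sec:bound}
We allow the rank-one problems to be solved inexactly, as happens when a relaxation is not tight. The first lemma rests on the bound for the nonnegative nuclear norm used by Fawzi and Parrilo \cite{FP}.

\begin{lemma}\label{lem:split}
If $\A=\B+\R$, then $\sqrt{\opt_r(\A)}\leq\|\B\|+\sqrt r\,\lambda(\R)$.
\end{lemma}

\begin{proof}
Let $\X=\sum_{i=1}^rc_i\mathcal V_i$ with atoms $\mathcal V_i$ and $c_i\geq0$. Then $\|\X\|^2\geq\sum_ic_i^2$, so that $\sum_ic_i\leq\sqrt r\,\|\X\|$. With $b:=\|\B\|+\sqrt r\,\lambda(\R)$, it follows that $\langle\A,\X\rangle\leq b\|\X\|$. Thus $G(\X)\leq2b\|\X\|-\|\X\|^2\leq b^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\omega\leq1$. Every undamped run with $t_k\geq\omega\lambda_k$ for all $k$ satisfies
\[
G(\B_r)\geq\frac{\omega^2}{2\log_2r+4}\,\opt_r(\A)\quad\text{for all }r\geq1.
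\]
\end{theorem}

\begin{proof}
We estimate the distance between two residuals, in the spirit of \cite{Jo}. Since $e_l=t_l^2$, we have for $a<b$ that
\[
\|\R_a-\R_b\|^2=2\langle\R_a,\R_a-\R_b\rangle-\big(\|\R_a\|^2-\|\R_b\|^2\big)\leq\sum_{l=a}^{b-1}(2\lambda_at_l-t_l^2)\leq(b-a)\lambda_a^2.
\]
Let $J:=\lfloor\log_2r\rfloor$, and apply Lemma~\ref{lem:split} with $\R=\R_{2^J}$ and $\B=\sum_{j=0}^{J-1}(\R_{2^j}-\R_{2^{j+1}})$. By $r<2^{J+1}$ and the Cauchy--Schwarz inequality,
\[
\opt_r(\A)\leq\Big(\sum_{j=0}^{J-1}2^{j/2}\lambda_{2^j}+\sqrt2\cdot2^{J/2}\lambda_{2^J}\Big)^2\leq(J+2)\sum_{j=0}^J2^j\lambda_{2^j}^2.
\]
By \eqref{eq:monotone}, the last sum is at most $2\sum_{k\leq r}\lambda_k^2\leq2\omega^{-2}G(\B_r)$.
\end{proof}

\subsection{Halving the output}\label{sec:half}
Rescaling the current approximation during the iteration is a known way of improving greedy algorithms \cite{Pe,LTRJ}. In the present setting, one rescaling at the end, by a factor independent of the data, removes the logarithm.

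\begin{proposition}\label{prop:half}
Under the assumptions of Theorem~\ref{thm:lower},
\[
G(\tfrac12\B_r)\geq\frac{\opt_r(\A)}{4+2\omega^{-2}}.
\]
In particular, $G(\frac12\B_r)\geq\frac16\opt_r(\A)$ for every undamped greedy run.
\end{proposition}

\begin{proof}
Expanding the squares gives $G(\frac12\B_r)=\frac14\|\B_r\|^2+\frac12G(\B_r)$, and \eqref{eq:monotone} gives $r\lambda_{r+1}^2\leq\omega^{-2}G(\B_r)$. By Lemma~\ref{lem:split} and the Cauchy--Schwarz inequality,
\[
\opt_r(\A)\leq\big(\|\B_r\|+\omega^{-1}\sqrt{G(\B_r)}\big)^2\leq(4+2\omega^{-2})\big(\tfrac14\|\B_r\|^2+\tfrac12G(\B_r)\big).\qedhere
\]
\end{proof}

\subsection{A Dirichlet inequality}\label{sec:dir}
Let $n_1=\dots=n_p=n$, and let $L\in\mathbb R^{n\times n}$ be a symmetric positive semidefinite matrix with nonpositive off-diagonal entries, such as a graph Laplacian. On $\otimes^d\mathbb R^n$, define
\begin{equation}\label{eq:form}
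\LL:=\sum_{a=1}^dI^{\otimes(a-1)}\otimes L\otimes I^{\otimes(d-a)},\qquad D(\F):=\langle\F,\LL\F\rangle\geq0.
\end{equation}
The next proposition was suggested by the principle that projecting onto a convex set invariant under a symmetric semigroup does not increase the associated form (cf.\ \cite{Ou}).

\begin{proposition}[Dirichlet Inequality]\label{prop:dir}
Every stationary run satisfies
\[
\sum_{l\leq k}e_l\,D(\UU_l)\leq2\langle\LL\A,\B_k\rangle\quad\text{for all }k.
\]
\end{proposition}

\begin{proof}
Let $\UU_l=\mathbf x^{\otimes\alpha}$, and let $\mathbf s^{(i)}$ be as in \eqref{eq:kkt} for $\R_l$. The vectors $\mathbf s^{(i)}$ and $\mathbf x^{(i)}$ are nonnegative and have disjoint supports, so $\langle\mathbf s^{(i)},L\mathbf x^{(i)}\rangle\leq0$. The tensor $\LL\UU_l$ is the derivative of $\mathbf x^{\otimes\alpha}$ in the direction $(L\mathbf x^{(1)},\dots,L\mathbf x^{(p)})$. Therefore
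\[
\langle\R_l,\LL\UU_l\rangle=\sum_{i=1}^p\langle\alpha_i\mu_l\mathbf x^{(i)}-\mathbf s^{(i)},L\mathbf x^{(i)}\rangle\geq\mu_l\sum_{i=1}^p\alpha_i\langle\mathbf x^{(i)},L\mathbf x^{(i)}\rangle=\mu_lD(\UU_l),
\]
and
\[
D(\R_l)-D(\R_{l+1})=2t_l\langle\R_l,\LL\UU_l\rangle-t_l^2D(\UU_l)\geq e_lD(\UU_l).
\]
Summing over $l\leq k$, the left-hand sides add up to $D(\A)-D(\A-\B_k)=2\langle\LL\A,\B_k\rangle-D(\B_k)$. The result follows from $D(\B_k)\geq0$.
\end{proof}

\section{Worst Case Tensors}\label{sec:hard}
Throughout this section, $d\geq2$ is fixed. All constants, including those implied by $O(\cdot)$ and by ``sufficiently large'', depend only on $d$.

\subsection{Tensors over the discrete cube}
Let $\Omega=\{\pm1\}^N$ and $n=2^N$. We regard vectors as functions on $\Omega$ and tensors of order $d$ as functions on $\Omega^d$. From now on, inner products and norms are taken with respect to the uniform probability measure, whose expectation is denoted by $\E$. Multiplying vectors by $n^{-1/2}$ and tensors by $n^{-d/2}$ is an isometry onto the spaces of Section~\ref{sec:pre} that preserves atoms, so all the preceding results apply.

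For a set $S\subseteq\{1,\dots,N\}$ of coordinates, let
\[
(L_Sf)(z):=\frac12\sum_{i\in S}\big(f(z)-f(z^{\oplus i})\big),
\]
where $z^{\oplus i}$ is $z$ with its $i$th sign reversed. This operator satisfies the assumptions of Section~\ref{sec:dir}. Let $\LL_S$ and $D_S$ be given by \eqref{eq:form}; the subscript is omitted when $S$ consists of all coordinates. The next lemma says that an atom with a small mean is rough.

\begin{lemma}\label{lem:lsi}
If $\UU\geq0$ and $\|\UU\|=1$, then
\[
\log\frac1{\E\,\UU}\leq D_S(\UU)+\frac d2\,(N-|S|).
\]
\end{lemma}

\begin{proof}
Gross's inequality \cite{Gr} states that every real function $f$ on a discrete cube satisfies
\[
\E[f^2\log f^2]-\E[f^2]\log\E[f^2]\leq2\langle f,Lf\rangle.
\]
Apply it to $\UU$ with the $d(N-|S|)$ coordinates of $\Omega^d$ outside the $d$ copies of $S$ held fixed, and average over these coordinates. If $v$ is the conditional mean of $\UU^2$ given these coordinates, then $\E v=1$ and hence $v\leq2^{d(N-|S|)}$. We obtain
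\[
\E[\UU^2\log\UU^2]\leq2D_S(\UU)+\E[v\log v]\leq2D_S(\UU)+d(N-|S|).
\]
Finally, Jensen's inequality for the probability density $\UU^2$ gives $\log\E\,\UU\geq-\E[\UU^2\log\UU]$.
\end{proof}

To treat all symmetry patterns together, we define
\[
\nu(\F):=\max\{\langle\F,f_1\otimes\dots\otimes f_d\rangle:f_a\geq0,\ \|f_a\|\leq1\}.
\]
This function is nonnegative, monotone and sublinear. For any pattern, any tensors $\F,\Z$ and any nonnegative combination $\B=\sum_kt_k\UU_k$ of atoms, we have
\begin{equation}\label{eq:major}
\langle\F,\B\rangle\leq\|\Z\|\,\|\B\|+\nu(\F-\Z)\sum_kt_k.
\end{equation}

If $\Omega=\Omega_1\times\dots\times\Omega_q$ and $\F_j$ is a function on $\Omega_j^d$, then $\F_1\boxtimes\dots\boxtimes\F_q$ denotes the product of these functions, regarded as a function on $\Omega^d$. This is the Kronecker product, and it is again a tensor of order $d$. Its norm is the product of the norms, and it is completely positive if all the factors are. We call $\Omega_j$ the $j$th \textit{block}. If $S$ is the set of coordinates of this block, then $\LL_S$ acts on the factor $\F_j$ only.

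\begin{lemma}\label{lem:product}
If $\F_j$ and $\Z_j$ are nonnegative and have norms at most one, then
\[
\nu(\F_1\boxtimes\dots\boxtimes\F_q-\Z_1\boxtimes\dots\boxtimes\Z_q)\leq\sum_{j=1}^q\nu(\F_j-\Z_j).
\]
\end{lemma}

\begin{proof}
By replacing one factor at a time, it suffices to prove $\nu(\mathcal H\boxtimes\F)\leq\nu(\mathcal H)\|\F\|$ for $\F\geq0$ and arbitrary $\mathcal H$. Let $\UU=f_1\otimes\dots\otimes f_d$ with $f_a\geq0$. When the variables $y$ of $\F$ are fixed, $\UU(\cdot,y)$ is a nonnegative rank-one tensor in the remaining variables. Hence
\[
\langle\mathcal H\boxtimes\F,\UU\rangle\leq\nu(\mathcal H)\,\E_y\big[\F(y)\,\|\UU(\cdot,y)\|\big]\leq\nu(\mathcal H)\|\F\|\,\|\UU\|.\qedhere
\]
\end{proof}

\subsection{A correlation inequality}
For $s>0$, an integer $\ell>s^2$ and $x,y\in\{\pm1\}^\ell$, let $\rho:=s/\sqrt\ell$ and
\begin{equation}\label{eq:w}
w(x,y):=\frac23-\frac12\prod_{i=1}^\ell(1+\rho x_iy_i)-\frac12\prod_{i=1}^\ell(1-\rho x_iy_i).
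\end{equation}
The two products are the densities of uniformly distributed strings with correlations $\rho$ and $-\rho$. Chakrabarti and Regev \cite[Lemma~2.5]{CR} proved the following statement (their parameter $b$ is $s/4$). \textit{For every $s>0$ there is $\delta>0$ such that, for all large enough $\ell$,}
\begin{equation}\label{eq:cr}
\E\big[w(x,y)\mathbf 1_X(x)\mathbf 1_Y(y)\big]\leq2^{-\delta\ell}\quad\text{for all }X,Y\subseteq\{\pm1\}^\ell.
\end{equation}
We need it for nonnegative vectors in place of sets.

\begin{lemma}\label{lem:cr}
If \eqref{eq:cr} holds, then $\E[w(x,y)f(x)h(y)]\leq3\cdot2^{-\delta\ell/3}$ for all $f,h\geq0$ with $\|f\|,\|h\|\leq1$.
\end{lemma}

\begin{proof}
Let $\Lambda:=2^{\delta\ell/3}$ and $\bar f:=\min\{f,\Lambda\}=\int_0^\Lambda\mathbf 1_{\{f>t\}}\,\mathrm dt$, and define $\bar h$ likewise. By \eqref{eq:cr}, $\langle w,\bar f\otimes\bar h\rangle\leq\Lambda^22^{-\delta\ell}=1/\Lambda$. Moreover,
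\[
0\leq f\otimes h-\bar f\otimes\bar h\leq(f^2\otimes h+f\otimes h^2)/\Lambda.
\]
Since $w\leq1$, this difference contributes at most $2/\Lambda$.
\end{proof}

\subsection{The basic block}
We now construct a smooth completely positive tensor $\Phi$ that is dominated, in its inner products with atoms and up to an exponentially small error, by a tensor of much smaller norm. It rewards certain pairs of strings for being nearly orthogonal, and may be viewed as a smooth relative of the gap orthogonality problem of Sherstov \cite{Sh}.

\begin{proposition}\label{prop:block}
There are constants $0<c<1<C$ with the following property. For all sufficiently large $T$, there are nonnegative tensors $\Phi,\Psi,\Z$ of order $d$ over $\{\pm1\}^T$ such that
\begin{enumerate}[\upshape(a)]
\item $\Phi$ is completely positive and $\|\Phi\|=1$;
\item $\LL\Phi\leq\Psi$ and $\|\Psi\|\leq C$;
\item $\|\Z\|\leq\frac14$ and $\nu(\Phi-\Z)\leq e^{-cT}$.
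\end{enumerate}
\end{proposition}

\begin{proof}
We first obtain these properties with some constant $\theta<1$ in place of $\frac14$. Let $\ell:=T-1$, and write a point of the cube as $z=(\sigma,x)\in\{\pm1\}\times\{\pm1\}^\ell$. For $d$ points $z_a=(\sigma_a,x_a)$, define
\[
g_{ab}:=\frac{x_a^{\mathsf T}x_b}{\sqrt\ell},\qquad Q:=\sum_{a<b}g_{ab}^2,\qquad\beta:=\frac1{16d^2},
\]
and
\begin{equation}\label{eq:phi}
\Phi_0(z_1,\dots,z_d):=\exp\Big(\beta\sum_{a<b}\sigma_a\sigma_b\,g_{ab}^2\Big).
\end{equation}
Let $\gamma$ denote a standard normal variable. From $\E e^{tg_{12}}\leq e^{t^2/2}$ we get $\E e^{g_{12}^2/4}=\E e^{\gamma g_{12}/\sqrt2}\leq\E e^{\gamma^2/4}=\sqrt2$. Since $8\beta\binom d2\leq\frac14$, convexity yields
\begin{equation}\label{eq:moment}
\E\Phi_0^8\leq\E e^{8\beta Q}\leq\sqrt2.
\end{equation}
Also $\E\log\Phi_0=0$, so $\E\Phi_0\geq1$. Thus $1\leq\|\Phi_0\|^2\leq2$.

\smallskip
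\textit{Complete positivity.} Let $\Gamma$ be an $\ell\times\ell$ matrix of independent standard normal variables, and let
\[
f_\Gamma(\sigma,x):=\exp\big(\sqrt{\beta/\ell}\;\sigma\,x^{\mathsf T}\Gamma x-\beta\ell/2\big).
\]
The sum of the squared entries of $\sum_a\sigma_ax_ax_a^{\mathsf T}$ is $d\ell^2+2\ell\sum_{a<b}\sigma_a\sigma_bg_{ab}^2$. Hence $\E_\Gamma\prod_af_\Gamma(z_a)=\Phi_0(z_1,\dots,z_d)$. Therefore $\Phi_0=\E_\Gamma f_\Gamma^{\otimes d}$ belongs to the closed convex cone of completely positive tensors.

\smallskip
\textit{Smoothness.} Reversing the $i$th sign of $x_a$ changes $\log\Phi_0$ by
\[
\Delta_{a,i}=4\beta\sum_{b\neq a}\sigma_a\sigma_b\Big(\frac1\ell-\frac{g_{ab}\,x_{a,i}x_{b,i}}{\sqrt\ell}\Big),\qquad\text{and}\qquad\sum_{a,i}\Delta_{a,i}=8\beta\sum_{a<b}\sigma_a\sigma_b(1-g_{ab}^2).
\]
Each of the $d$ coordinates $\sigma_a$ contributes at most $\Phi_0/2$ to $\LL\Phi_0$. Using $1-e^{\Delta}\leq-\Delta$ for the other coordinates, we find
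\[
\LL\Phi_0\leq\Big(\frac d2+4\beta\binom d2+4\beta Q\Big)\Phi_0\leq d(1+2\beta Q)e^{\beta Q}\leq d\,e^{3\beta Q}=:\Psi_0.
\]
By \eqref{eq:moment}, $\|\Psi_0\|\leq2d$.

\smallskip
\textit{The dominating tensor.} Take $s^2:=(1+2\beta)/\beta$ in \eqref{eq:w}, and let
\[
\W(z_1,\dots,z_d):=\mathbf 1_{\{\sigma_1=1,\ \sigma_2=-1\}}\,w(x_1,x_2).
\]
If $f_a\geq0$ and $\|f_a\|\leq1$, then $f:=\frac12f_1(1,\cdot)$ and $h:=\frac12f_2(-1,\cdot)$ have norms at most one, and
\[
\langle\W,f_1\otimes\dots\otimes f_d\rangle=\langle w,f\otimes h\rangle\prod_{a\geq3}\E f_a.
\]
Thus Lemma~\ref{lem:cr} gives $\nu(\W)\leq3\cdot2^{-\delta\ell/3}$ for large $\ell$. Each product in \eqref{eq:w} has squared norm $(1+\rho^2)^\ell\leq e^{s^2}$, so $\|\W\|\leq M:=1+e^{s^2/2}$.

We claim that $\langle\Phi_0,\W\rangle$ has a positive limit as $\ell\to\infty$. The random vectors $(x_{a,i}x_{b,i})_{a<b}$, $i=1,\dots,\ell$, are independent and identically distributed, with mean zero and identity covariance. Hence the $g_{ab}$ converge jointly in distribution to independent standard normal variables. They are independent of the $\sigma_a$. Furthermore,
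\[
\prod_{i=1}^\ell(1\pm\rho x_{1,i}x_{2,i})=(1-\rho^2)^{\ell/2}\exp\big(\pm g_{12}\sqrt\ell\operatorname{artanh}\rho\big),
\]
so $w(x_1,x_2)$ is a function of $g_{12}$ that converges locally uniformly to $\frac23-e^{-s^2/2}\cosh(sg_{12})$. By \eqref{eq:moment} and H\"older's inequality, $\E|\Phi_0\W|^{8/5}$ is bounded, which gives uniform integrability. Consequently,
\begin{align*}
\lim_{\ell\to\infty}\langle\Phi_0,\W\rangle&=\kappa\,\E\Big[e^{-\beta\gamma^2}\Big(\frac23-e^{-s^2/2}\cosh(s\gamma)\Big)\Big]\\
&=\frac{\kappa}{\sqrt{1+2\beta}}\Big(\frac23-e^{-\beta s^2/(1+2\beta)}\Big)=\frac{\kappa}{\sqrt{1+2\beta}}\Big(\frac23-\frac1e\Big),
\end{align*}
where
\[
\kappa:=\E\Big[\mathbf 1_{\{\sigma_1=1,\ \sigma_2=-1\}}\prod_{a<b,\ (a,b)\neq(1,2)}(1-2\beta\sigma_a\sigma_b)^{-1/2}\Big]>0.
\]
This proves the claim. Fix $0<\eta<1$ with $\langle\Phi_0,\W\rangle\geq\eta$ for all large $\ell$, and put
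\[
\Z_0:=(\Phi_0-\eta M^{-2}\W)_+.
\]
Then
\[
\|\Z_0\|^2\leq\|\Phi_0-\eta M^{-2}\W\|^2\leq\|\Phi_0\|^2-\frac{\eta^2}{M^2}\leq\theta^2\|\Phi_0\|^2,\qquad\theta:=\Big(1-\frac{\eta^2}{2M^2}\Big)^{1/2}.
\]
Since $\Phi_0-\Z_0\leq\eta M^{-2}\W$, we also have $\nu(\Phi_0-\Z_0)\leq3\cdot2^{-\delta\ell/3}$. Dividing $\Phi_0,\Psi_0,\Z_0$ by $\|\Phi_0\|$ gives (a)--(c) with $\theta$ in place of $\frac14$.

\smallskip
\textit{Reduction of $\theta$.} Fix $q$ with $\theta^q\leq\frac14$. Split the $T$ coordinates into $q$ blocks of length at least $T/(2q)$, and carry out the construction above on each block. Let $\Phi$ and $\Z$ be the Kronecker products of the corresponding tensors. Let $\Psi$ be the sum of the $q$ products obtained from $\Phi$ by replacing one factor by its tensor from (b). Then (a) and (b) hold with $C=2dq$, and $\|\Z\|\leq\frac14$. By Lemma~\ref{lem:product}, $\nu(\Phi-\Z)$ is still exponentially small in $T$.
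\end{proof}

The tensors below have dimension $2^N$, and larger dimensions are reached by padding with zeros. This does not change the stationary runs, apart from steps with $t_k=0$. Indeed, suppose that $\R_k$ vanishes whenever one of its indices is new, and that $\mu_k>0$. The gradient in \eqref{eq:kkt} vanishes at the new indices, so complementarity forces every $\mathbf x^{(i)}$ to vanish there too. In particular, greedy runs remain greedy when the padding is removed.

\subsection{Stationary runs}
A product of equal blocks already defeats every rule for choosing among KKT points, whether the rule uses a local solver or looks ahead.

\begin{theorem}\label{thm:kkt}
For every $n\geq3$ there is a nonzero completely positive $\A\in\Sym(\otimes^d\mathbb R^n)$ such that, for every symmetry pattern of order $d$, every stationary run on $\A$ satisfies
\[
\sup_kG(\B_k)=O\Big(\frac{(\log\log n)^2}{\log n}\Big)\|\A\|^2.
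\]
\end{theorem}

\begin{proof}
Since $G\leq\|\A\|^2$, we may assume that $n$ is large. Let $q$ be the largest integer with $q4^q\leq\log_2n$. Take $\Phi,\Psi,\Z$ from Proposition~\ref{prop:block} with $T=4^q$, and let $\A:=\Phi^{\boxtimes q}$. Then $\|\A\|=1$ and $\nu(\A-\Z^{\boxtimes q})\leq qe^{-cT}$. Moreover, $\LL\A$ is bounded above by a tensor of norm at most $qC$.

Consider the first $K$ steps of a stationary run. Let $I$ be the set of those with $\E\,\UU_k\geq e^{-cT/2}$, and let $\B':=\sum_{k\in I}t_k\UU_k$. As $0\leq\B'\leq\B_K$, we have $\E\B'\leq\|\B'\|\leq2$, and so $\sum_{k\in I}t_k\leq2e^{cT/2}$. By \eqref{eq:monotone}, $\mu_k\leq\langle\A,\UU_k\rangle$. Hence \eqref{eq:basic} and \eqref{eq:major} give
\[
\sum_{k\in I}e_k\leq2\langle\A,\B'\rangle\leq4\cdot4^{-q}+4qe^{-cT/2}.
\]
Each remaining step has $D(\UU_k)\geq cT/2$ by Lemma~\ref{lem:lsi}. By Proposition~\ref{prop:dir}, their total gain is at most
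\[
\frac4{cT}\langle\LL\A,\B_K\rangle\leq\frac{8qC}{cT}.
\]
Thus $G(\B_K)=O(q4^{-q})$. The result follows from $\log_2n<8q4^q$ and $q\leq\log_2\log_2n$.
\end{proof}

\subsection{Greedy runs}
For greedy runs, the iterated logarithms can be removed. We use blocks of geometrically increasing lengths. By \eqref{eq:monotone}, a greedy run passes through the corresponding scales in order, so Proposition~\ref{prop:dir} can be applied at each scale.

\begin{theorem}\label{thm:main}
There is a constant $C_d$ such that for every $n\geq2$ there is a nonzero completely positive $\A\in\Sym(\otimes^d\mathbb R^n)$ with the following property. For every symmetry pattern of order $d$, every greedy run on $\A$, damped or not, satisfies
\[
\sup_kG(\B_k)\leq\frac{C_d}{\log n}\,\|\A\|^2.
\]
\end{theorem}

\begin{proof}
Again we may assume that $n$ is large. Let $m$ be the largest integer with $2^{2m+1}\leq\log_2n$, so that $4^m>\frac18\log_2n$. For $j=m,\dots,2m$, take $\Phi_j,\Psi_j,\Z_j$ from Proposition~\ref{prop:block} with $T=2^j$, and define
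\[
\A:=\Phi_m\boxtimes\Phi_{m+1}\boxtimes\dots\boxtimes\Phi_{2m}.
\]
This tensor is completely positive, has norm one, and is defined over a cube with fewer than $2^{2m+1}$ coordinates. It suffices to prove that $G(\B_K)=O(4^{-m})$ for every greedy run and every $K$.

Write $\LL_i$ and $D_i$ for the operator and the form associated with the coordinates of block $i$. Let $\A_i$ be obtained from $\A$ by replacing $\Phi_i$ by $\Psi_i/C$. Then $\|\A_i\|\leq1$ and $\LL_i\A\leq C\A_i$. Put $\tau_j:=c\,2^{j-1}$. Since $m$ is large, we have
\begin{equation}\label{eq:large}
(m+1)e^{-\tau_m/2}\leq4^{-m}.
\end{equation}
Define
\[
I_j:=\{k\leq K:\lambda_k>e^{-\tau_j}\}\quad(m\leq j\leq2m),\qquad I_{2m+1}:=\{1,\dots,K\},
\]
and $\B^{(j)}:=\sum_{k\in I_j}t_k\UU_k$. By \eqref{eq:monotone}, the sets $I_m\subseteq\dots\subseteq I_{2m+1}$ are initial segments, possibly empty, and so $\|\B^{(j)}\|\leq2$. Note that $t_k\mu_k=t_k\lambda_k$ in a greedy run.

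We first show that
\begin{equation}\label{eq:angle}
\langle\F,\B^{(j)}\rangle\leq3\cdot4^{j-2m}\quad\text{for }\F\in\{\A,\A_m,\dots,\A_{2m}\}\text{ and }m\leq j\leq2m+1.
\end{equation}
For $j=2m+1$, this follows from the Cauchy--Schwarz inequality. Let $j\leq2m$. By \eqref{eq:basic},
\[
\sum_{k\in I_j}t_k\leq e^{\tau_j}\sum_{k\in I_j}t_k\lambda_k\leq e^{\tau_j}.
\]
At least $2m-j$ factors of $\F$ are of the form $\Phi_l$ with $l\geq j$. Replace each such factor by $\Z_l$, and call the result $\F'$. Then $\|\F'\|\leq4^{j-2m}$, and $\nu(\F-\F')\leq(m+1)e^{-2\tau_j}$ by Lemma~\ref{lem:product}. Now \eqref{eq:major} gives
\[
\langle\F,\B^{(j)}\rangle\leq2\cdot4^{j-2m}+(m+1)e^{-\tau_j},
\]
and \eqref{eq:angle} follows from \eqref{eq:large}.

We divide the steps into three classes. The first is $I_m$, for which \eqref{eq:angle} gives
\begin{equation}\label{eq:first}
\sum_{k\in I_m}e_k=G(\B^{(m)})\leq2\langle\A,\B^{(m)}\rangle\leq6\cdot4^{-m}.
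\end{equation}
Every other step belongs to $I_{j+1}\setminus I_j$ for exactly one $j\in\{m,\dots,2m\}$, and then $\lambda_k\leq e^{-\tau_j}$. We call it \textit{flat} if $\E\,\UU_k\geq e^{-\tau_j/2}$, and \textit{peaked} otherwise.

A flat step satisfies $e_k\leq2t_k\lambda_k\leq2e^{-\tau_m/2}\,t_k\,\E\,\UU_k$. Hence
\begin{equation}\label{eq:flat}
\sum_{k\text{ flat}}e_k\leq2e^{-\tau_m/2}\,\E\B_K\leq4\cdot4^{-m}.
\end{equation}

For the peaked steps, fix the least integer $h$ with $2^h\geq4d/c$. The blocks with index $i<j-h$ contain fewer than $2^{j-h}$ coordinates in total. Apply Lemma~\ref{lem:lsi} with $S$ the union of the other blocks. For a peaked step $k\in I_{j+1}\setminus I_j$, it yields
\begin{equation}\label{eq:rough}
\sum_{i=\max\{m,j-h\}}^{2m}D_i(\UU_k)\geq\frac{\tau_j}2-d\,2^{j-h-1}\geq c\,2^{j-3}.
\end{equation}
On the other hand, put $u:=2m-j$. For each block $i$, Proposition~\ref{prop:dir} and \eqref{eq:angle} give
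\[
\sum_{k\in I_{j+1}}e_kD_i(\UU_k)\leq2\langle\LL_i\A,\B^{(j+1)}\rangle\leq2C\langle\A_i,\B^{(j+1)}\rangle\leq24C\cdot4^{-u}.
\]
There are at most $u+h+1$ blocks in \eqref{eq:rough}, and $2^j=4^m2^{-u}$. Therefore
\begin{equation}\label{eq:peaked}
\sum_{k\text{ peaked}}e_k\leq\frac{192C}{c}\,4^{-m}\sum_{u\geq0}(u+h+1)2^{-u}=\frac{192C(2h+4)}{c}\,4^{-m}.
\end{equation}
Adding \eqref{eq:first}, \eqref{eq:flat} and \eqref{eq:peaked} completes the proof.
\end{proof}

\begin{corollary}[Sharp Order]\label{cor:sharp}
Fix a symmetry pattern of order $d\geq2$. For $r\geq2$,
\[
\inf\frac{G(\B_r)}{\opt_r(\A)}=\Theta\Big(\frac1{\log r}\Big)\qquad\text{and}\qquad\inf\frac{\lim_{k\to\infty}G(\B_k)}{\opt_r(\A)}=\Theta\Big(\frac1{\log r}\Big),
\]
where the infima are over all dimensions, all tensors with $\opt_r(\A)>0$ and all undamped greedy runs. Moreover, over the nonzero nonnegative $n\times n$ matrices and their undamped greedy runs with pattern $(1,1)$,
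\[
\sup\,\lim_{k\to\infty}\frac{\|\A-\B_k\|}{\|\A\|}=1-\Theta\Big(\frac1{\log n}\Big).
\]
\end{corollary}

\begin{proof}
The gain is nondecreasing along a run, so both infima are bounded below by Theorem~\ref{thm:lower}. For the upper bounds we may assume that $r\geq2^d$, since the ratios equal one when $\A$ is an atom. Let $n:=\lfloor r^{1/d}\rfloor$, so that $n^d\leq r\leq n^{2d}$. The tensor of Theorem~\ref{thm:main} has $\opt_r(\A)=\|\A\|^2$ by \eqref{eq:cara}, and both ratios are at most $2dC_d/\log r$.

A nonnegative $n\times n$ matrix has $\opt_n(\A)=\|\A\|^2$. Since $\|\A-\B_k\|^2=\|\A\|^2-G(\B_k)$, the last assertion follows from Theorem~\ref{thm:lower} with $r=n$ and Theorem~\ref{thm:main} with $d=2$.
\end{proof}

\section{Conclusions}\label{sec:con}
This article determined the worst case of successive best nonnegative rank-one approximations. The procedure loses a factor of order $\log r$ against the best approximation with $r$ terms, and it does so for matrices as well as for tensors of any higher order and any symmetry pattern. The loss occurs with exact rank-one solutions, so a tighter relaxation of the rank-one problem cannot prevent it. Neither can shorter or additional steps. It disappears once the accumulated sum is halved. Hence a rank-one solver with relative accuracy $\omega$ yields, with $r$ calls, a fraction $1/(4+2\omega^{-2})$ of the optimal rank-$r$ gain.

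The worst case tensors are very large, and we have not estimated $C_d$. Our results make no claim about typical data, or about downdating rules that keep the residual nonnegative \cite{BGV,GG}. We leave open whether the factor $(\log\log n)^2$ in Theorem~\ref{thm:kkt} is needed, and what the best constant in Proposition~\ref{prop:half} is.

\end{document}
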